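\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fqm}{\mathbb{F}_{q^m}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\cv}{\boldsymbol{c}}
\newcommand{\ev}{\boldsymbol{e}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\Ksr}{\mathcal{K}_{SR,\ell}}
\newcommand{\dsr}{\mathrm{d}_{SR,\ell}}
\newcommand{\rhosr}{\rho_{SR,\ell}}
\newcommand{\rk}{\mathrm{rk}_q}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\Rep}{\operatorname{Rep}_\ell}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
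\newcommand{\tb}{\bar{\theta}}
\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\title{Optimal Sum-Rank Covering Codes\\ with Many Blocks and Large Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the sum-rank metric with $\ell$ blocks of size $m\times\eta$ over $\Fq$, where $m\geq\eta\geq2$. Suppose that the covering radius per block is fixed and is at least the mean rank of a block. As $\ell$ grows, the explicit lower bounds of Ott, Liu and Wachter-Zeh then give only three codewords, while their explicit upper bounds grow exponentially. We determine the minimum cardinality of a covering code in this whole range, for sufficiently large $\ell$, up to factors that depend only on $q$ and $\eta$. At the mean rank itself it is exactly $q^{m\eta}$. At larger radii it has plateaus at the even powers of $q^m$. On these we obtain exact values: if $k$ is even, $2\leq k\leq\eta$, $m\geq(2k+1)\eta$ and $\ell\geq2500\,\eta\,q^{3mk}$, then the $\ell$-fold repetition of a maximum rank distance code of dimension $k$ is an optimal covering code, also among nonlinear codes.
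\end{abstract}

\section{Introduction}
The sum-rank metric measures a tuple of matrices by the sum of their ranks. It arose in multishot network coding \cite{nobrega} and has the Hamming metric and the rank metric as its two extreme cases. We refer to \cite{survey} for its theory and applications.

The smallest size of a code with a prescribed covering radius is a classical subject in the Hamming metric \cite{cohen}. Gadouleau and Yan investigated it in the rank metric \cite{gy08,gy09}. Ott, Liu and Wachter-Zeh \cite{olw} began the study of the corresponding quantity $\Ksr(\Fqm^n,\rho)$ for $\ell$ blocks of length $\eta=n/\ell$. Later work treats intersections of balls \cite{olw23}, constructions from Hamming metric codes \cite{chen,liu}, and linear covering codes via saturating systems \cite{bbb}.

We ask how far the bounds of \cite{olw} can be improved when $m\geq\eta\geq2$ are fixed, $\ell$ is large and $\rho=\lfloor\theta\ell\rfloor$. Write $Q=q^m$, and let $\tb$ be the mean rank of a uniformly random block. For $\theta<\tb$ the sphere covering bound is exponential in $\ell$. For $\tb\leq\theta<\eta$ it is at most $2+o(1)$ by the central limit theorem, and \cite[Theorem 5]{olw} gives three codewords. The explicit upper bounds of \cite[Section IV-B]{olw} remain exponential in $\ell$. In the Hamming metric the answer throughout this range is the alphabet size. We are not aware of earlier work that determines it for $\eta\geq2$. Our results are as follows.
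\begin{itemize}
\item For $\tb\leq\theta<\eta$ and large $\ell$, the minimum cardinality is a number $\kappa(\theta)$ that does not depend on $\ell$. It is at least $q^{m-\eta+1}$, and $\kappa(\tb)=Q^\eta$ (Theorems \ref{thm:limit}--\ref{thm:mean}).
\item There are explicit radii $\eta=\theta_0>\theta_2>\theta_4>\dots$, ending at $\tb$, such that
\[
\Ksr(\Fqm^n,\lfloor\theta_k\ell\rfloor)=Q^k
\]
for even $k$ with $2\leq k\leq\eta$, provided that $m\geq(2k+1)\eta$ and $\ell\geq2500\,\eta\,Q^{3k}$. The value is attained by repeating a maximum rank distance (MRD) code. Every optimal code is MRD in all but boundedly many blocks (Theorem \ref{thm:exact}).
\item For all $m\geq\eta$ and $\tb\leq\theta<\eta$ we determine $\kappa(\theta)$ up to factors depending only on $q$ and $\eta$ (Theorem \ref{thm:order}). The answer involves a parity. For a fixed non-integer $y\in(1,\eta)$ and $m\to\infty$, the value $\kappa(\tb+Q^{-y})$ has order $Q^y$ if $\lfloor y\rfloor$ is odd, but it is $(1-o(1))Q^{\lfloor y\rfloor}$ if $\lfloor y\rfloor$ is even (Corollary \ref{cor:parity}).
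\end{itemize}

Several of our tools come from elsewhere. Covering radii of codes with repeated coordinates were studied by Sloane \cite{sloane}. Our reduction to one block follows the linear programming relaxation that Alon, Bukh and Polyanskiy \cite{abp} use for zero-rate list decoding. It leads to a weighted polarization problem. Bounding the potential of a design by a one-sided interpolation polynomial is a standard method for such problems, see \cite{bdhss}, and MRD codes are designs by the work of Delsarte \cite{delsarte}. The main new step is the converse, which holds for arbitrary codes without any design assumption.

Section \ref{sec:pre} fixes the notation and expands the rank function over subspaces. Section \ref{sec:many} reduces the covering problem to one block. Section \ref{sec:bounds} contains the lower bounds, the constructions and their comparison. Open questions are collected in Section \ref{sec:conclusion}.

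\section{Preliminaries}\label{sec:pre}
Throughout, $q$ is a prime power, $m\geq\eta\geq2$, $n=\ell\eta$, $Q=q^m$ and $L=q^\eta$. The case of wide blocks reduces to this one by transposition. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $q$ and $\eta$. We write $N_j=\qbin{\eta}{j}$ for the number of $j$-dimensional subspaces of $\Fq^\eta$, so that $N_j=0$ for $j>\eta$.

\subsection{Sum-Rank Metric}
Let $\G=\Fqm^\eta$ be the space of blocks. We regard $\x\in\G$ as the $\Fq$-linear map $\Fq^\eta\to\Fqm$, $\vv\mapsto\sum_iv_ix_i$. Its rank is $\rk(\x)=\eta-\dim\ker\x$. The sum-rank distance on $\Fqm^n=\G^\ell$ is $\dsr(\x,\cv)=\sum_{i=1}^\ell\rk(\x_i-\cv_i)$.

\begin{definition}
Let $U\leq\Fq^\eta$ be a subspace of dimension $j$. A \emph{$U$-fiber} is the set of all $\x\in\G$ with a prescribed restriction to $U$. We also call it a \emph{$j$-fiber}. A set $\M\subset\G$ is an \emph{MRD code of dimension $k$} if it meets every $k$-fiber in exactly one point.
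\end{definition}

There are $Q^j$ different $U$-fibers. They are the cosets of $H_U=\{\x:\x|_U=0\}$, which is an elementary linear subspace in the terminology of \cite{gy08,olw}. The MRD condition says that $|\M|=Q^k$ and that the minimum rank distance is at least $\eta-k+1$. We do not require linearity. Such codes exist for all $1\leq k\leq\eta$ \cite{delsarte,gabidulin}, and they meet each $j$-fiber with $j\leq k$ in $Q^{k-j}$ points.

\subsection{Covering Property}
The covering radius of a code $\Code\subset\Fqm^n$ is $\rhosr(\Code)=\max_{\x}\min_{\cv\in\Code}\dsr(\x,\cv)$. As in \cite{olw}, $\Ksr(\Fqm^n,\rho)$ is the least cardinality of a code, linear or not, with $\rhosr(\Code)\leq\rho$. The $\ell$-fold repetition of $S\subset\G$ is $\Rep(S)=\{[\av|\dots|\av]:\av\in S\}$.

\begin{definition}
For a probability distribution $\lambda$ on $\G$, let $|\lambda|$ be the size of its support, and put
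\[
\rad(\lambda)=\max_{\x\in\G}\sum_{\av\in\G}\lambda(\av)\,\rk(\x-\av).
\]
Let $\tb$ be the mean of $\rk$ on $\G$. For $\theta\geq\tb$ we define $\kappa(\theta)=\min\{|\lambda|:\rad(\lambda)\leq\theta\}$.
\end{definition}

Averaging over $\x$ shows that $\rad(\lambda)\geq\tb$, and the uniform distribution attains equality. Hence $\kappa$ is well defined, non-increasing and at most $Q^\eta$.

\subsection{Expansion of the Rank}
Put $b_j=\prod_{i=1}^{j-1}(q^i-1)$ for $j\geq1$. The next lemma concerns Euler's interpolation series for the logarithm, see \cite{kva}. We need the sign of its remainder.

\begin{lemma}\label{lem:euler}
For integers $k,d\geq0$ let $r_k(d)=d-\sum_{j=1}^k(-1)^{j-1}b_j\qbin{d}{j}$. Then $r_k(d)=0$ for $d\leq k$. If $k$ is even and $d>k$, then $1\leq r_k(d)\leq b_{k+1}\qbin{d}{k+1}$.
\end{lemma}
\begin{proof}
Let $\pi_j(d)=\prod_{i=0}^{j-1}(q^{d-i}-1)$. This is zero for $0\leq d<j$ and a positive integer for $d\geq j$. The $q$-Pascal rule gives
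\[
b_j\Big(\qbin{d+1}{j}-\qbin{d}{j}\Big)=q^{d-j+1}\pi_{j-1}(d)=\pi_{j-1}(d)+\pi_j(d).
\]
The alternating sum over $j$ telescopes, so $r_k(d+1)-r_k(d)=(-1)^k\pi_k(d)$. Thus $r_k(d)=(-1)^k\sum_{e<d}\pi_k(e)$. This gives all claims except the upper bound, which is equivalent to $r_{k+1}(d)\leq0$.
\end{proof}

The radii that appear in our results are
\begin{equation}\label{eq:theta}
\theta_k=\eta-\sum_{j=1}^k(-1)^{j-1}u_j,\qquad\text{where}\quad u_j=\frac{b_jN_j}{Q^j}=\frac{\pi_j(\eta)}{(q^j-1)Q^j}.
\end{equation}
A random block vanishes on a given $j$-dimensional subspace with probability $Q^{-j}$. Lemma \ref{lem:euler} therefore shows that $\theta_k=\tb$ for $k\geq\eta$. Since $u_{j+1}\leq u_j/4$, we have for even $k$
\begin{equation}\label{eq:gaps}
\tfrac34u_{k+1}\leq\theta_k-\theta_{k+2}\leq\theta_k-\tb\leq u_{k+1}.
\end{equation}
Note that $u_{k+1}=\Theta(Q^{-k-1})$ for $k<\eta$.

Let $\PP$ and $\EE$ denote probability and mean with respect to the uniform distribution on $\G$. For a function $h$ on $\G$ put $\|h\|=\EE|h|$ and $h^-=\max\{-h,0\}$. Let $A_Uh(\x)$ be the average of $h$ over the $U$-fiber of $\x$. The operators $A_U$ do not increase the norm. They satisfy $A_UA_W=A_{U\cap W}$, because $H_U+H_W=H_{U\cap W}$.

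For an additive character $\chi$ of $\G$ we have $A_U\chi\in\{\chi,0\}$, so there is a least subspace $W$ with $A_W\chi=\chi$. Let $\Pi_W$ be the orthogonal projection onto the span of the characters with least subspace $W$. Then $A_U=\sum_{W\leq U}\Pi_W$ and $\Pi_0h=\EE h$. M\"obius inversion gives $\Pi_W=\sum_{V\leq W}(-1)^iq^{i(i-1)/2}A_V$, where $i=\dim(W/V)$. By the $q$-binomial theorem,
\begin{equation}\label{eq:Pi}
\|\Pi_Wh\|\leq M_j\|h\|\quad\text{for }\dim W=j\geq1,\qquad\text{where}\quad M_j=\prod_{i=0}^{j-1}(1+q^i)\leq17\,b_j.
\end{equation}
The last inequality uses $2\prod_{i\geq1}\frac{2^i+1}{2^i-1}<17$.

Now fix a distribution $\lambda$, and let $w=Q^\eta\lambda$ be its density. Then $Q^{-\dim U}A_Uw(\x)$ is the $\lambda$-mass of the $U$-fiber of $\x$. We put $\delta_U=\|A_Uw-1\|$, so that
\begin{equation}\label{eq:tv}
|\lambda(B)-\PP(B)|\leq\delta_U/2\quad\text{for every union $B$ of $U$-fibers.}
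\end{equation}
With $\alpha_j=(-1)^{j-1}b_jQ^{-j}$ and $1\leq k\leq\eta$, define
\[
g_k=\sum_{1\leq\dim U\leq k}\alpha_{\dim U}(A_Uw-1),\qquad R_k(\x)=\sum_{\av}\lambda(\av)\,r_k\big(\dim\ker(\x-\av)\big).
\]
By the definition of $r_k$, we have $\sum_{\av}\lambda(\av)\rk(\x-\av)=\theta_k-g_k(\x)-R_k(\x)$. Hence
\begin{equation}\label{eq:rad}
\rad(\lambda)=\theta_k-\min_{\x\in\G}\big(g_k(\x)+R_k(\x)\big).
\end{equation}
Here $\EE g_k=0$ and $R_\eta=0$. For even $k$, Lemma \ref{lem:euler} gives
\begin{equation}\label{eq:R}
0\leq R_k\leq b_{k+1}Q^{-k-1}\sum_{\dim W=k+1}A_Ww.
\end{equation}
A point $\av$ contributes to $R_k(\x)$ only if $\x$ and $\av$ lie in a common $(k+1)$-fiber.

The next lemma recovers the masses of the fibers from $g_k$.

\begin{lemma}\label{lem:invert}
We have $g_k=\sum_{1\leq\dim W\leq k}\tau_{k,\dim W}\Pi_Ww$, where $\tau_{k,j}$ is nonzero and has the sign of $\alpha_j$. If $m>\eta$, then $|\alpha_j|/2\leq|\tau_{k,j}|\leq|\alpha_j|$ and
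\[
\delta_U\leq68\,Q^{\dim U}\|g_k\|\qquad\text{whenever }\dim U\leq k.
\]
\end{lemma}
\begin{proof}
Substituting $A_Uw-1=\sum_{0\neq W\leq U}\Pi_Ww$ gives the formula with $\tau_{k,j}=\sum_{i=j}^k\alpha_i\qbin{\eta-j}{i-j}$. This sum alternates. The ratio of the absolute values of consecutive terms is
\[
\frac{(q^i-1)(q^{\eta-i}-1)}{Q\,(q^{i+1-j}-1)}<q^{\eta-m}\leq1,
\]
which proves the claims on $\tau_{k,j}$.

Let $m>\eta$ and $1\leq\dim W=j\leq k$. Since $\Pi_Wg_k=\tau_{k,j}\Pi_Ww$, inequality \eqref{eq:Pi} yields $\|\Pi_Ww\|\leq34\,Q^j\|g_k\|$. For $d=\dim U$ we have $\qbin{d}{j}\leq q^{d(d-j)}\leq(Q/2)^{d-j}$. Summing over $0\neq W\leq U$ gives the bound on $\delta_U$.
\end{proof}

\section{Covering Properties of Codes with Many Blocks}\label{sec:many}
We study the following case of the sphere covering problem \cite[Problem 1]{olw}.

\begin{problem}\label{prob}
Given $q$, $m$, $\eta$ and $\tb\leq\theta<\eta$, find $\Ksr(\Fqm^n,\lfloor\theta\ell\rfloor)$ for large $\ell$.
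\end{problem}

The next lemma passes between codes and distributions on one block. Part (b) adapts the relaxation and rounding argument of \cite{abp} from smallest enclosing balls to farthest points.

\begin{lemma}\label{lem:reduce}
\begin{itemize}
\item[(a)] If $\lambda$ has support $S$, then $\rhosr(\Rep(S))\leq\ell\rad(\lambda)$.
\item[(b)] For every code $\Code\subset\G^\ell$ there are distributions $\lambda_1,\dots,\lambda_\ell$, with $\lambda_i$ supported in the projection of $\Code$ to block $i$, such that
\[
\rhosr(\Code)\geq\sum_{i=1}^\ell\rad(\lambda_i)-\eta|\Code|.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) The $\lambda$-average of the distances from $\x\in\G^\ell$ to the codewords is $\sum_i\sum_{\av}\lambda(\av)\rk(\x_i-\av)\leq\ell\rad(\lambda)$.

(b) For a tuple $p=(p_1,\dots,p_\ell)$ of distributions on $\G$ and $\cv\in\Code$, put $D_{\cv}(p)=\sum_i\sum_{\av}p_i(\av)\rk(\av-\cv_i)$. Let $v=\max_p\min_{\cv}D_{\cv}(p)$. By the minimax theorem there is a distribution $\Lambda$ on $\Code$ with
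\[
v=\max_p\sum_{\cv}\Lambda(\cv)D_{\cv}(p)=\sum_{i=1}^\ell\rad(\lambda_i),
\]
where the $\lambda_i$ are the marginals of $\Lambda$.

Take a vertex $p$ of the nonempty polytope $\{p:D_{\cv}(p)\geq v\text{ for all }\cv\in\Code\}$. Apart from nonnegativity, this polytope has $\ell+|\Code|$ constraints, so $p$ has at most $\ell+|\Code|$ nonzero coordinates. Hence all but at most $|\Code|$ of the $p_i$ are point masses. Choose each $\x_i$ in the support of $p_i$. Then $\dsr(\x,\cv)\geq D_{\cv}(p)-\eta|\Code|\geq v-\eta|\Code|$ for every $\cv\in\Code$.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $\tb\leq\theta<\eta$. Then $\Ksr(\Fqm^n,\lfloor\theta\ell\rfloor)\leq\kappa(\theta)$ for all $\ell$, and equality holds once $\ell$ is sufficiently large in terms of $q$, $m$, $\eta$ and $\theta$.
\end{theorem}
\begin{proof}
The inequality is Lemma \ref{lem:reduce}(a). The distributions with $|\lambda|<\kappa(\theta)$ form a compact set on which $\rad$ is continuous and greater than $\theta$. So $\rad\geq\theta'$ on this set for some $\theta'>\theta$. By Lemma \ref{lem:reduce}(b), a code with fewer than $\kappa(\theta)$ words has covering radius at least $\theta'\ell-\eta\kappa(\theta)$. This exceeds $\theta\ell$ for large $\ell$.
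\end{proof}

\section{Bounds for the Sphere Covering Problem}\label{sec:bounds}
\subsection{Lower Bounds}
We start with the two ends of the range. For $m>\eta$, an elementary greedy argument already strengthens the bound of three codewords in \cite[Theorem 5]{olw}.

\begin{theorem}\label{thm:top}
For all $\ell$ and all $\rho<n$ we have $\Ksr(\Fqm^n,\rho)\geq q^{m-\eta+1}$. In particular, $\kappa(\theta)\geq q^{m-\eta+1}$ for $\tb\leq\theta<\eta$.
\end{theorem}
\begin{proof}
Let $|\Code|<q^{m-\eta+1}$. Choose each block $\x_i$ entry by entry, keeping the entries of $\x_i-\cv_i$ linearly independent over $\Fq$ for all $\cv\in\Code$. At each step a codeword excludes at most $q^{\eta-1}$ of the $q^m$ values, so a choice remains. The resulting vector has distance $n$ from $\Code$.
\end{proof}

At the other end, no code is smaller than the repetition of the whole block space once $\ell$ is large.

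\begin{theorem}\label{thm:mean}
For all $m\geq\eta$ we have $\kappa(\tb)=Q^\eta$.
\end{theorem}
\begin{proof}
If $\rad(\lambda)\leq\tb$, then $g_\eta\geq0$ by \eqref{eq:rad}. Since $\EE g_\eta=0$, it follows that $g_\eta=0$. Lemma \ref{lem:invert} gives $\Pi_Ww=0$ for all $W\neq0$, so $\lambda$ is uniform on $\G$.
\end{proof}

For $k<\eta$ this argument fails, because $R_k$ can compensate for negative values of $g_k$. The following lemma shows that these values cannot be concentrated on a set that is sparse in every $k$-fiber.

\begin{lemma}\label{lem:sparse}
Let $\gamma=1/(12L^k)$. If $B\subset\G$ occupies at most a fraction $\gamma$ of each $k$-fiber, then $\|g_k\|\leq4\|g_k^-\one_{\G\setminus B}\|$.
\end{lemma}
\begin{proof}
Write $g=g_k=\sum_{1\leq\dim W\leq k}\Pi_Wg$. The function $\Pi_Wg$ is constant on the $U$-fibers for any $k$-dimensional $U\geq W$. Hence $\|\one_B\Pi_Wg\|\leq\gamma\|\Pi_Wg\|$. In the product
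\[
N_jM_j=\prod_{i=0}^{j-1}\frac{(q^{\eta-i}-1)(q^i+1)}{q^{i+1}-1}
\]
the first factor is at most $2L$ and the others are at most $L$. As $L\geq4$, we get $\sum_{j=1}^kN_jM_j\leq3L^k$. Now \eqref{eq:Pi} gives $\|g\one_B\|\leq\|g\|/4$. Since $\EE g=0$,
\[
\|g\|=2\|g^-\|\leq\tfrac12\|g\|+2\|g^-\one_{\G\setminus B}\|.\qedhere
\]
\end{proof}

The next theorem is our main lower bound. Among distributions with at most $Q^k$ points, it shows that only those supported on MRD codes can reach the radius $\theta_k$.

\begin{theorem}\label{thm:rigid}
Let $k$ be even, $2\leq k\leq\eta$ and $m\geq(2k+1)\eta$. Let $|\lambda|\leq Q^k$ and put $\varepsilon=\rad(\lambda)-\theta_k$. Then $\varepsilon\geq0$ and
\[
|\lambda|\geq Q^k-714\,\varepsilon\,Q^{2k}.
\]
Moreover, $\varepsilon\geq Q^{-2k}/714$ unless the support of $\lambda$ is an MRD code of dimension $k$.
\end{theorem}
\begin{proof}
Put $g=g_k$, $\varepsilon^+=\max\{\varepsilon,0\}$ and $\delta=\max_{\dim U=k}\delta_U$. From $b_jN_j\leq L^jq^{-j(j-1)/2}/(q^j-1)$ we obtain
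\begin{equation}\label{eq:N}
N_k\leq L^k/6,\qquad N_{k+1}\leq b_{k+1}N_{k+1}\leq L^{k+1}/56.
\end{equation}
Call a point of the support \emph{isolated} if it shares no $k$-fiber with another point of the support. Split $R_k=R'+R''$ into the contributions of the isolated points and of the other points.

We first bound $R''$. Fix $U$ of dimension $k$. By \eqref{eq:tv}, at most $Q^k\delta/2$ of the $U$-fibers miss the support. Since $|\lambda|\leq Q^k$, at most as many $U$-fibers contain two or more points of the support. By \eqref{eq:tv} again, the latter fibers have $\lambda$-mass at most $\delta$. So the points that are not isolated have mass at most $N_k\delta$. By Lemma \ref{lem:euler}, a point $\av$ contributes at most $\lambda(\av)u_{k+1}$ to the mean of $R_k$. Using \eqref{eq:N}, Lemma \ref{lem:invert} and $Q\geq L^{2k+1}$, we find
\[
\|R''\|\leq N_k\,\delta\,u_{k+1}\leq\frac{L^{2k+1}}{336\,Q^{k+1}}\cdot68\,Q^k\|g\|\leq\frac{17}{84}\|g\|.
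\]

Next, let $B$ be the union of the $(k+1)$-fibers through the isolated points, so that $R'$ vanishes outside $B$. Fix a $U$-fiber $\Phi$ with $\dim U=k$ and a subspace $W$ of dimension $k+1$. Put $i=\dim(U\cap W)$. The $W$-fiber of $\av$ meets $\Phi$ only if $\av$ lies in the $(U\cap W)$-fiber containing $\Phi$. That fiber consists of $Q^{k-i}$ many $U$-fibers, so it contains at most $Q^{k-i}$ isolated points. The $W$-fiber of each of them occupies a fraction $Q^{-(k+1-i)}$ of $\Phi$. Summing over $W$, we see that $B$ occupies at most a fraction $N_{k+1}/Q\leq1/(56L^k)$ of $\Phi$.

Thus Lemma \ref{lem:sparse} applies to $B$. By \eqref{eq:rad} we have $g^-\leq\varepsilon^++R''$ outside $B$, and so $\|g\|\leq4\varepsilon^++\frac{17}{21}\|g\|$. Together with Lemma \ref{lem:invert}, this gives
\[
\|g\|\leq21\,\varepsilon^+,\qquad\delta\leq1428\,Q^k\varepsilon^+.
\]
If $\varepsilon<0$, then $g=R''=0$. In that case $g+R_k$ vanishes on the nonempty set $\G\setminus B$, which contradicts \eqref{eq:rad}. Hence $\varepsilon\geq0$.

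For each $U$ of dimension $k$, at most $Q^k\delta/2\leq714\,\varepsilon\,Q^{2k}$ of the $U$-fibers miss the support. This proves the bound on $|\lambda|$. If $\varepsilon<Q^{-2k}/714$, then the support meets every $k$-fiber. As $|\lambda|\leq Q^k$, it meets each of them exactly once.
\end{proof}

We now show that it is expensive to go below the radius $\theta_k$.

\begin{theorem}\label{thm:below}
Let $k$ be even, $2\leq k<\eta$, and let $m$ be sufficiently large in terms of $q$ and $\eta$. If $\rad(\lambda)\leq\theta_k-\varepsilon$ with $\varepsilon>0$, then $|\lambda|=\Omega(\varepsilon Q^{2k+2})$.
\end{theorem}
\begin{proof}
Put $g=g_k$, $R=R_k$ and $S=\{\x:R(\x)>0\}$. Then $g+R\geq\varepsilon$ and $\PP(S)\leq|\lambda|N_{k+1}Q^{-k-1}$. If $\PP(S)>1/2$, then $|\lambda|=\Omega(Q^{k+1})$. This suffices, because $\varepsilon\leq\theta_k-\tb=O(Q^{-k-1})$. So assume that $\PP(S)\leq1/2$. Since $g\geq\varepsilon$ outside $S$, we then have $\|g\|\geq\varepsilon/2$.

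For $\dim U=k$, let $B_U$ be the union of the $U$-fibers of which $S$ occupies more than the fraction $\gamma$ of Lemma \ref{lem:sparse}. Then $\PP(B_U)\leq\PP(S)/\gamma=O(|\lambda|Q^{-k-1})$. Lemma \ref{lem:sparse} applies to $B=S\setminus\bigcup_UB_U$. Since $g^-\leq R$ and $R$ vanishes outside $S$, it gives
\[
\|g\|\leq4\sum_{\dim U=k}\|R\one_{B_U}\|.
\]
The set $B_U$ is a union of $U$-fibers. For $\dim W=k+1$, Lemma \ref{lem:invert} therefore yields
\[
\EE[\one_{B_U}A_Ww]=\EE[\one_{B_U}A_{U\cap W}w]\leq\PP(B_U)+\delta_{U\cap W}\leq\PP(B_U)+68\,Q^k\|g\|.
\]
With \eqref{eq:R} we conclude that $\|g\|\leq O(|\lambda|Q^{-2k-2})+O(\|g\|/Q)$. For large $m$ the last term is at most $\|g\|/2$, and the claim follows.
\end{proof}

Our last lower bound covers the radii above $\theta_k$. It uses the fact that $\tau_{\eta,k}$ is negative for even $k$.

\begin{theorem}\label{thm:above}
Let $k$ be even, $2\leq k\leq\eta$ and $m>\eta$. There is a constant $c>0$, depending only on $q$ and $\eta$, such that
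\[
\kappa(\tb+\varepsilon)=\Omega\Big(\frac{1}{\varepsilon+Q^{-k}}\Big)\qquad\text{for }0\leq\varepsilon\leq cQ^{1-k}.
\]
\end{theorem}
\begin{proof}
Let $\rad(\lambda)\leq\tb+\varepsilon$ and $g=g_\eta$. Then $g\geq-\varepsilon$ and hence $\|g\|\leq2\varepsilon$. Fix $U$ of dimension $k$ and put $\tau=\tau_{\eta,k}$. By Lemma \ref{lem:invert} we have $\tau\leq-Q^{-k}/2$ and
\begin{equation}\label{eq:above}
-\varepsilon\leq A_Ug=\tau(A_Uw-1)+\sum_{0\neq W<U}h_W,\qquad h_W=\Big(1-\frac{\tau}{\tau_{\eta,\dim W}}\Big)\Pi_Wg.
\end{equation}
As $|\alpha_j|$ decreases with $j$, we have $|\tau|\leq2|\tau_{\eta,\dim W}|$. Thus $\|h_W\|=O(\varepsilon)$ by \eqref{eq:Pi}.

Let $s$ be the number of subspaces $W$ in the sum, and let $B_W=\{\x:|h_W(\x)|>4s\|h_W\|\}$. This is a union of $W$-fibers with $\PP(B_W)\leq1/(4s)$. For $c\leq1/(272s)$, inequality \eqref{eq:tv} and Lemma \ref{lem:invert} give
\[
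\lambda(B_W)\leq\frac1{4s}+68\,Q^{k-1}\varepsilon\leq\frac1{2s}.
\]
So the points $\av$ outside all $B_W$ carry at least half of the mass. At such a point, \eqref{eq:above} and $A_Uw(\av)\geq Q^k\lambda(\av)$ yield $|\tau|(Q^k\lambda(\av)-1)\leq O(\varepsilon)$. Therefore $\lambda(\av)\leq Q^{-k}+O(\varepsilon)$, which proves the claim.
\end{proof}

\subsection{Upper Bounds}
Our first two constructions repeat an MRD code. In part (b) the code is taken over a smaller field and then embedded, as in \cite{gy08} and \cite[Theorem 8]{olw}.

\begin{theorem}\label{thm:mrd}
\begin{itemize}
\item[(a)] Let $k$ be even, $2\leq k\leq\eta$, and let $\M$ be an MRD code of dimension $k$. Then $\rhosr(\Rep(\M))\leq\theta_k\ell$ for all $\ell$, and $\kappa(\theta_k)\leq Q^k$.
\item[(b)] If $m\geq2\eta-1$, then $\Ksr(\Fqm^n,\rho)=q^{m-\eta+1}$ for all $\ell$ and all $\rho$ with $\lfloor(\eta-q^{\eta-m-1})\ell\rfloor\leq\rho<n$.
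\end{itemize}
\end{theorem}
\begin{proof}
(a) The uniform distribution on $\M$ has $g_k=0$ and $R_k\geq0$. Apply \eqref{eq:rad} and Lemma \ref{lem:reduce}(a).

(b) Let $V\subset\Fqm$ be an $\Fq$-subspace of dimension $m-\eta+1\geq\eta$. Identify $V$ linearly with $\mathbb{F}_{q^{m-\eta+1}}$, and let $\M\subset V^\eta$ be an MRD code of dimension $1$ over that field. Since $V$ has codimension $\eta-1$, each $\x\in\G$ maps some $\vv\neq0$ into $V$. One word of $\M$ agrees with $\x$ on $\vv$. So the uniform distribution on $\M$ has $\rad\leq\eta-1/|V|$. Apply Lemma \ref{lem:reduce}(a) and Theorem \ref{thm:top}.
\end{proof}

The next bound uses the theorem of Beck and Fiala \cite{bf} in the following form. Suppose that each element of a finite set lies in at most $D$ members of a family of subsets, and let $p\in[0,1]$. Then there is a subset $S$ with $\big||S\cap\Phi|-p|\Phi|\big|\leq D$ for every member $\Phi$.

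\begin{theorem}\label{thm:bf}
For $\tb<\theta<\eta$ we have $\kappa(\theta)=O\big(1/(\theta-\tb)\big)$.
\end{theorem}
\begin{proof}
Let $D$ be the number of subspaces of $\Fq^\eta$, and let $2D\leq K\leq Q^\eta$. Apply the Beck--Fiala theorem with $p=K/Q^\eta$ to the family of all fibers, which includes $\G$ itself. The resulting set satisfies $K/2\leq|S|\leq2K$. The uniform distribution $\lambda$ on $S$ satisfies $|\lambda(\Phi)-Q^{-j}|\leq4D/K$ for every $j$-fiber $\Phi$. Hence $|g_\eta|\leq C/K$ with $C=4D\sum_{j\geq1}b_jN_j$, and $\rad(\lambda)\leq\tb+C/K$.

Now take $K=\max\{2D,C/(\theta-\tb)\}$. If this exceeds $Q^\eta$, use the uniform distribution on $\G$ instead.
\end{proof}

To match Theorem \ref{thm:below}, we make $R_k$ positive on a small set and let $g_k$ carry this surplus to the rest of $\G$.

\begin{theorem}\label{thm:tilt}
Let $k$ be even, $2\leq k<\eta$, $m>\eta$ and $z\in\{1,\dots,Q\}$. There is a distribution $\lambda$ with
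\[
|\lambda|\leq(z+N_k)Q^k\qquad\text{and}\qquad\rad(\lambda)\leq\theta_k-\tfrac14zQ^{-k-2}.
\]
\end{theorem}
\begin{proof}
Choose $I\subset\Fqm$ with $|I|=z$. Put $Z=\{\x\in\G:x_1\in I\}$ and $\sigma=Q^{-k}/2$, and consider the probability density
\[
w^*=1+\sigma(z/Q-\one_Z)=\tfrac12\one_Z+w'.
\]
Here $w'\geq\frac12-\sigma\geq0$. We replace both summands by measures with small support that give the same mass to every $k$-fiber.

Let $\M$ be an MRD code of dimension $k+1$. Let $\nu$ give mass $Q^{-k-1}/2$ to each of the $zQ^k$ points of $\M\cap Z$. If $\Phi$ is a $U$-fiber with $\dim U=k$, then $\Phi\cap Z$ is a union of $(U+\langle\ev_1\rangle)$-fibers. This subspace has dimension at most $k+1$, so $\nu(\Phi)=\frac12\PP(\Phi\cap Z)$.

There are $N_kQ^k$ many $k$-fibers. By Carath\'eodory's theorem for cones, some nonnegative measure $\nu'$ on at most $N_kQ^k$ points satisfies $\nu'(\Phi)=\EE[w'\one_\Phi]$ for all of them.

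The distribution $\lambda=\nu+\nu'$ has $A_Uw=A_Uw^*$ whenever $\dim U\leq k$. The function $w^*-1$ has mean zero and depends only on $x_1$, so it lies in the image of $\Pi_{\langle\ev_1\rangle}$. Lemma \ref{lem:invert} gives
\[
g_k=\tau_{k,1}\,\sigma\,(z/Q-\one_Z),\qquad\frac1{2Q}\leq\tau_{k,1}\leq\frac1Q.
\]
Each $\x\in Z$ agrees in its first $k+1$ entries with a point of $\M\cap Z$. By Lemma \ref{lem:euler}, $R_k\geq Q^{-k-1}/2\geq\tau_{k,1}\sigma$ on $Z$. Hence $g_k+R_k\geq\tau_{k,1}\sigma z/Q\geq\frac14zQ^{-k-2}$ everywhere, and \eqref{eq:rad} completes the proof.
\end{proof}

\subsection{Comparison of the Bounds}
We first combine Theorems \ref{thm:rigid} and \ref{thm:mrd} into exact values. The radii $\theta_k$ are given by \eqref{eq:theta}.

\begin{theorem}[Optimality of Repeated MRD Codes]\label{thm:exact}
Let $k$ be even, $2\leq k\leq\eta$, $m\geq(2k+1)\eta$ and $\ell\geq2500\,\eta\,Q^{3k}$. Then
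\[
\Ksr(\Fqm^n,\rho)=Q^k\qquad\text{for}\quad\lfloor\theta_k\ell\rfloor\leq\rho\leq(\theta_k+10^{-3}Q^{-2k})\,\ell.
\]
The value is attained by $\Rep(\M)$ for every MRD code $\M$ of dimension $k$. Conversely, if $|\Code|=Q^k$ and $\rhosr(\Code)\leq\theta_k\ell$, then all but at most $714\,\eta\,Q^{3k}$ of the block projections of $\Code$ are MRD codes of dimension $k$.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:mrd}(a). Let $|\Code|\leq Q^k$, and suppose that exactly $s$ block projections of $\Code$ are not MRD codes of dimension $k$. In these blocks the support of the distribution $\lambda_i$ from Lemma \ref{lem:reduce}(b) is not such a code either. Theorem \ref{thm:rigid} therefore gives
\[
\rhosr(\Code)\geq\theta_k\ell+\frac{s}{714\,Q^{2k}}-\eta Q^k.
\]
This proves the last claim. If $|\Code|<Q^k$, then $s=\ell$. Since $\frac1{714}-\frac1{1000}>\frac1{2500}$, the right-hand side then exceeds $(\theta_k+10^{-3}Q^{-2k})\ell$.
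\end{proof}

For example, let $q=2$, $\eta=3$ and $m\geq15$. For large $\ell$, the minimum cardinality at radius $\lfloor\theta\ell\rfloor$ is exactly
\[
\frac Q4\ \text{ for }\theta=3-\frac4Q,\qquad Q^2\ \text{ for }\theta=3-\frac7Q+\frac7{Q^2},\qquad Q^3\ \text{ for }\theta=3-\frac7Q+\frac7{Q^2}-\frac3{Q^3}.
\]

Neither of the two size conditions in Theorem \ref{thm:exact} can be dropped entirely. If $\ell\leq Q/N_1$, then $\lfloor\theta_k\ell\rfloor=n-1$, and Theorem \ref{thm:mrd}(b) gives the smaller value $q^{m-\eta+1}$. If $m=\eta\geq3$, then \eqref{eq:gaps} gives $\theta_2-\tb\geq q^{-6}/6$. By Hoeffding's inequality and a union bound over $\G$, a random sample of $\lceil19\,q^{12}\eta^4\ln q\rceil$ blocks then has $\rad\leq\theta_2$ with positive probability. For large $\eta$ this is far fewer than $Q^2$ points.

Together with Theorem \ref{thm:limit}, the next result solves Problem \ref{prob} up to factors that do not depend on $m$, $\ell$ or $\theta$. Every $\theta\in[\tb,\eta)$ has the form that it requires.

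\begin{theorem}[Order of the Minimum Cardinality]\label{thm:order}
Let $m\geq\eta\geq2$. Let $k$ be even, $0\leq k<\eta$, and let $\theta=(1-t)\theta_k+t\theta_{k+2}$ with $0<t\leq1$. Then
\[
\kappa(\theta)=\Theta\Big(Q^{k+1}\,\frac{t_+}{t_-}\Big),\qquad
t_+=\begin{cases}t+1/Q,&k>0,\\1,&k=0,\end{cases}\qquad
t_-=\begin{cases}1-t+1/Q,&k+2\leq\eta,\\1,&k+1=\eta,\end{cases}
\]
with constants depending only on $q$ and $\eta$.
\end{theorem}
\begin{proof}
We have $1\leq\kappa(\theta)\leq Q^\eta$ and $1/Q\leq t_\pm\leq2$. So we may assume that $m$ is large in terms of $q$ and $\eta$. Put $\Delta=\theta_k-\theta_{k+2}$. By \eqref{eq:gaps},
\[
\Delta=\Theta(Q^{-k-1}),\qquad\theta_k-\theta=t\Delta,\qquad0\leq\theta-\tb-(1-t)\Delta=O(Q^{-k-3}).
\]

\emph{Lower bound.} We always have $\kappa(\theta)=\Omega(Q^{k+1}t_+)$. For $k=0$ this is Theorem \ref{thm:top}. For $k>0$, Theorem \ref{thm:rigid} gives $\kappa(\theta)\geq Q^k$, and Theorem \ref{thm:below} gives $\kappa(\theta)=\Omega(tQ^{k+1})$. This suffices unless $k+2\leq\eta$ and $1-t$ is below a small constant of our choice. In that case $\theta-\tb\leq cQ^{-k-1}$, where $c$ is the constant of Theorem \ref{thm:above} for $k+2$. That theorem gives $\kappa(\theta)=\Omega(Q^{k+1}/t_-)$.

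\emph{Upper bound.} We always have $\kappa(\theta)=O(Q^{k+1}/t_-)$. For $k+1=\eta$ this is trivial. Otherwise, Theorem \ref{thm:mrd}(a) gives $\kappa(\theta)\leq Q^{k+2}$, and for $t<1$ Theorem \ref{thm:bf} gives $\kappa(\theta)=O(Q^{k+1}/(1-t))$. This suffices unless $k>0$ and $t<t_0:=1/(4b_{k+1}N_{k+1})$. In that case apply Theorem \ref{thm:tilt} with $z=\lceil tQ/t_0\rceil\leq Q$. Since $\frac14zQ^{-k-2}\geq tu_{k+1}\geq t\Delta$, we obtain $\kappa(\theta)\leq(z+N_k)Q^k=O(Q^{k+1}t_+)$.
\end{proof}

The plateaus are easiest to see when the distance to the mean rank is measured on a logarithmic scale.

\begin{corollary}\label{cor:parity}
Fix $q$, $\eta$ and a non-integer $y$ with $1<y<\eta$. As $m\to\infty$,
\[
\kappa(\tb+Q^{-y})=\begin{cases}\Theta(Q^y),&\lfloor y\rfloor\text{ odd},\\(1-o(1))\,Q^{\lfloor y\rfloor},&\lfloor y\rfloor\text{ even}.\end{cases}
\]
\end{corollary}
\begin{proof}
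If $\lfloor y\rfloor$ is odd, use Theorem \ref{thm:bf} and Theorem \ref{thm:above} with $k=\lceil y\rceil$. If $k=\lfloor y\rfloor$ is even, then $\theta_k\leq\tb+Q^{-y}\leq\theta_k+Q^{-y}$ for large $m$ by \eqref{eq:gaps}. Theorems \ref{thm:rigid} and \ref{thm:mrd}(a) place the value between $Q^k(1-714\,Q^{k-y})$ and $Q^k$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}
We considered the covering problem of \cite{olw} for many blocks and a radius per block that is at least the mean rank. In this range the lower bound of three codewords can be raised to the function $\kappa(\theta)$ and no further. We determined $\kappa$ up to factors depending on $q$ and $\eta$. For sufficiently tall blocks and sufficiently many of them, we showed that repeated MRD codes of even dimension are exactly optimal.

We do not know the smallest $m$ and $\ell$ for which Theorem \ref{thm:exact} holds. We also do not know whether repeated MRD codes of odd dimension $3\leq k<\eta$ are exactly optimal. Finally, the constants in Theorem \ref{thm:order} are not uniform in $\eta$, so square blocks of growing size need other methods. For recent work on one square block with radius $\eta-1$, see \cite{ds}.

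\end{document}
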